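# The Optimal Breakdown Point of Streaming Medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The remedian can estimate the median of $n$ streaming values while holding $O(\log n)$ of them, but its breakdown point then tends to zero. We determine how robust any method with the same memory can be. Among deterministic, comparison-based, one-pass location estimators that hold $s$ observations, the largest breakdown point that can be guaranteed is
$$\frac12-\frac{\ln n}{2s\,\ln\left(n^{1/s}+n^{-1/s}\right)}+o(1),$$
uniformly in $s$. When $s$ is at least of order $\log n$, an estimator asymptotically equivalent to the sample median attains this value, so full efficiency costs no robustness. The same curve gives the exact asymptotic size of deterministic, comparison-based $\varepsilon$-approximate quantile summaries for every fixed $\varepsilon$. That size was previously known only up to a constant factor, and only for small $\varepsilon$.

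## 1 Introduction

A *streaming median* reads $n$ numbers once, holds few of them at any time, and reports a central value. The remedian of Rousseeuw and Bassett (1990) is an example. It passes $n=b^k$ values through $k$ buffers of width $b$, each of which forwards its median when full. Labo (2024) compares two ways of letting it grow:

- With $b$ fixed, it holds $O(\log n)$ values and its breakdown point vanishes.
- With $k$ fixed, its breakdown point tends to $2^{-k}$, but it holds $kn^{1/k}$ values and its efficiency relative to the sample median is $(2/\pi)^{k-1}$.

Labo closes by pointing to the general trade-off between memory, robustness and efficiency. We compute that trade-off over all deterministic, comparison-based, one-pass estimators.

### 1.1 How Robust Can a One-Pass Estimator Be?

We use the replacement breakdown point of Donoho and Huber (1983), taken at the worst sample. Thus $\beta^*(T)$ is the least fraction $m/n$ such that, for some sample, replacing $m$ values can make $|T|$ arbitrarily large. A lower bound on $\beta^*(T)$ therefore holds however the clean data drift or are ordered. The sample mean has $\beta^*=1/n$, the sample median has $\beta^*=\lceil n/2\rceil/n$, and the remedian has $\beta^*=(\lceil b/2\rceil/b)^k$.

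Let $\beta^*(n,s)$ be the largest value of $\beta^*(T)$ over estimators that hold at most $s$ observations (§2.1). We show that its limit depends only on $s/\ln n$.

### 1.2 Previous Work

Chao and Lin (1993), Chen and Chen (2005) and Labo (2024) study the remedian's limiting distributions. For randomly ordered data, Guha and McGregor (2009) and McGregor and Valiant (2012) locate the median accurately while holding a constant number of values. Their guarantees rely on the random order.

The closest results concern $\varepsilon$-approximate quantile summaries, which return any requested rank to within $\varepsilon n$. Greenwald and Khanna (2001) build one from at most $\frac{11}{2\varepsilon}\log_2(2\varepsilon n)$ observations. This yields a positive breakdown point in logarithmic memory, though the bound says nothing below about $11\log_2 n$ observations. Assadi et al. (2023) and Gribelyuk et al. (2024) simplify the construction. Improving on Hung and Ting (2010), Cormode and Veselý (2020) prove that $\Omega(\varepsilon^{-1}\log(\varepsilon n))$ observations are necessary for small $\varepsilon$, even for the median alone. To our knowledge the leading constant was not known for any $\varepsilon$.

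Smaller summaries exist if one accepts a chance of failure (Karnin et al. 2016) or exploits a finite universe (Gupta et al. 2024). Domes and Veselý (2026) review the current bounds.

### 1.3 Our Contributions

Theorem 3.1 determines $\beta^*(n,s)$ up to $o(1)$ for all $s$. Its proof needs both a new adversary and a new algorithm. Theorem 3.5 shows that the optimum is compatible with full efficiency.

Theorem 4.1 gives the exact asymptotic size of $\varepsilon$-approximate summaries for each fixed $\varepsilon<1/2$. Theorem 4.2 treats the memory budgets of wide remedians, where $\varepsilon\to0$. There we determine the size to within a factor of $1.441$, using a simple algorithm with a finite-sample guarantee.

Section 2 collects preliminaries, Sections 3 and 4 state the results, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Assumptions

An *$s$-cell algorithm* reads $n$ observations once. It compares each arrival with the observations it holds, breaking ties by arrival order. It then drops observations, possibly including the arrival, so that at most $s$ remain. Its choices are deterministic functions of $n$ and of the *record*, meaning the outcomes of all comparisons so far. We do not charge for the record. This strengthens our impossibility results, and the algorithms we construct need only polynomially many counters in $s+\log n$.

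An *$s$-cell estimator* is a translation-equivariant statistic determined by the record and the values held at the end. It may average or interpolate those values. The $k\times b$ remedian is a $kb$-cell estimator.

### 2.2 Tokens, Gaps, and Heights

The following is a two-sided form of the rank bookkeeping of Greenwald and Khanna (2001). Regard $\pm\infty$ as always held, at no cost. Each observation arrives carrying one *up token* and one *down token*. When an observation is dropped, the up tokens on it move to the next larger held observation, and the down tokens move to the next smaller one.

Let $L(x)$ count the up tokens at or below $x$, and let $U(x)$ count the down tokens at or above $x$. At least $L(x)$ observations are $\le x$, and at least $U(x)$ are $\ge x$. After $\nu$ arrivals, define for held $x<y$
$$h(x,y):=\nu-L(x)-U(y),\qquad \Delta(x):=\nu-L(x)-U(x).$$
We call $h(x,y)$ the *height* of $(x,y)$. A *gap* is an open interval between consecutive held observations. The next fact is immediate from the definitions.

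**Fact 2.1.**

1. Drops never increase $L$ or $U$, and leave them unchanged at observations that remain held.
2. While $x$ and $y$ are held, $\Delta(x)$ is constant, and $h(x,y)$ changes only by rising one unit with each arrival in $(x,y)$. An arrival splits a gap into two gaps of its former height.
3. For held $w<x<y$,
$$h(w,x)=\Delta(x)+L(x)-L(w),\qquad h(x,y)=\Delta(x)+U(x)-U(y),$$
$$h(w,y)=h(w,x)+h(x,y)-\Delta(x).$$
In particular $\Delta(x)<h(w,x)$, and enlarging an interval strictly increases its height.

**Lemma 2.2.** *Consider the state after $n$ arrivals.*

1. *Suppose every gap has height at most $H$. For each integer $1\le j\le n-H$, the record identifies a held observation with rank in $[j,j+H]$. An algorithm that ensures this height bound on every stream yields an estimator with $\beta^*\ge(1-H/n)/2$.*
2. *Let $(x,y)$ be a gap. In some stream with the same record, all held observations $\le x$ have rank at most $L(x)$. In another, all held observations $\ge y$ have rank above $n-U(y)$. Every estimator based on the algorithm has $\beta^*\le\max\{L(x),U(y)\}/n$.*

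*Proof.* For part 1, take the least held $y$ with $L(y)\ge j$. The gap below it gives $U(y)\ge n-H-j+1\ge1$. So $y$ is finite and its rank is as claimed. With $j=\lceil (n-H)/2\rceil$, at least $(n-H)/2$ observations lie weakly on each side of $y$. Fewer replacements than this leave $y$ between two clean values.

For part 2, let $A$ be the set of observations whose up tokens end at or below $x$, so that $|A|=L(x)$. If $u<v$ were ever compared, the up token of $u$ never passes that of $v$. Hence $v\in A$ implies $u\in A$, and subtracting $K>0$ from the members of $A$ leaves the record unchanged. Call the resulting stream $\mathbf x^-$. Symmetrically, obtain $\mathbf x^+$ by adding $K$ to the $U(y)$ observations whose down tokens end at or above $y$. For large $K$ these streams have the stated ranks. The streams $\mathbf x^-+K$ and $\mathbf x^+$ end with the same record and the same held values. Equivariance gives $T(\mathbf x^+)=T(\mathbf x^-)+K$, so one of these two estimates is unbounded in $K$. ∎

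The use of two indistinguishable streams follows Cormode and Veselý (2020).

### 2.3 Trees with Unequal Edge Costs

For $z,\lambda>0$ put
$$\rho(z):=\frac{\ln(1+e^{-z})}{z},\qquad D(\lambda):=\frac{\lambda}{\ln(2\cosh\lambda)},\qquad \beta(\lambda):=\frac{1-D(\lambda)}2 .$$
Then
$$e^{-z\rho(z)}+e^{-z(\rho(z)+1)}=1,\qquad 2\rho(2\lambda)+1=1/D(\lambda).\tag{1}$$
Since $\rho$ decreases from $\infty$ to $0$, $D$ increases from $0$ to $1$.

For a full binary tree define
$$\operatorname{cost}_\rho:=\sum_{\text{internal nodes}}\bigl[\rho\, w_{\rm left}+(\rho+1)\,w_{\rm right}\bigr],$$
where $w_{\rm left}$ and $w_{\rm right}$ count the leaves of the node's two subtrees. The next lemma is classical in coding with unequal letter costs (Varn 1971).

**Lemma 2.3.** *For $\rho=\rho(z)$, the least cost of a tree with $w$ leaves lies between $z^{-1}w\ln w$ and $z^{-1}w\ln w+(\rho+1)w$.*

*Proof.* Give left edges length $\rho$ and right edges length $\rho+1$. The cost is then the sum of the leaf depths $d_\ell$. By (1), $\sum_\ell e^{-zd_\ell}=1$, and Jensen's inequality gives the lower bound. For the upper bound, grow a tree by repeatedly splitting a shallowest leaf. All depths stay within $\rho+1$ of the least one, which is at most $z^{-1}\ln w$. ∎

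For $R>1$ let $\psi(R):=1/z$, where $\rho(z)=1/(R-1)$. This function decreases continuously from $\infty$ to $0$. By (1),
$$2\psi\left(\frac{1-\beta(\lambda)}{\beta(\lambda)}\right)=\frac1\lambda.\tag{2}$$

**Lemma 2.4.** *$\psi(R)$ is a convex function of $\ln R$.*

*Proof.* We have $\ln R=G(z):=\ln\ln(1+e^z)-\ln\ln(1+e^{-z})$. With $p=1/(1+e^{-z})$,
$$z^2G'(z)=zp\cdot\frac{z}{\ln(1+e^z)}+z^2\int_0^1p^{\,u}\,du .$$
Every factor is positive and increasing in $z$. Since $d\ln R/d\psi=-z^2G'(z)$, the function $\ln R$ is decreasing and convex in $\psi$. The inverse of such a function is convex. ∎

## 3 The Optimal Breakdown Point

### 3.1 Memory versus Robustness

**Theorem 3.1.** *As $n\to\infty$, uniformly in $s\ge1$,*
$$\beta^*(n,s)=\beta\left(\frac{\ln n}{s}\right)+o(1)=\frac12-\frac{\ln n}{2s\,\ln\left(n^{1/s}+n^{-1/s}\right)}+o(1).$$

The theorem rests on two propositions.

**Proposition 3.2.** *Fix $\lambda,\gamma>0$ and $0<\kappa<1/\lambda$. For large $n$, an adversary who chooses each observation after seeing the earlier drops can force any algorithm with at most $\kappa\ln n$ cells to end with a gap $(x,y)$ satisfying*
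$$L(x),\,U(y)\le(\beta(\lambda)+\gamma)n.$$

*Proof.* See Appendix A. ∎

**Proposition 3.3.** *Fix $\lambda>0$ and $\kappa>1/\lambda$. For large $n$, some algorithm with at most $\kappa\ln n$ cells ends, on every stream, with all gaps of height at most $(D(\lambda)+o(1))n$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.1.* It suffices to treat sequences with $(\ln n)/s\to\lambda_0\in[0,\infty]$. Proposition 3.2 and Lemma 2.2 give $\limsup\beta^*(n,s)\le\beta(\lambda)$ for every $0<\lambda<\lambda_0$. Proposition 3.3 and Lemma 2.2 give $\liminf\beta^*(n,s)\ge\beta(\lambda)$ for every finite $\lambda>\lambda_0$. Let $\lambda\to\lambda_0$. At the endpoints use $0\le\beta^*(n,s)\le\lceil n/2\rceil/n$, which follows from equivariance. ∎

One picture lies behind both propositions. Suppose the arrivals close in on a point from both sides. On each side the algorithm must hold observations whose successive ages have ratio at most $(1-\beta)/\beta$. Otherwise the adversary gains by moving into the space between two of them. The order in which these observations are dropped defines a binary tree, and their total lifetime is its cost. Lemma 2.3, applied to both sides, then gives (2). Most of the work goes into showing that departures from this picture affect only a negligible share of the time scales.

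**Example 3.4.** A remedian of fixed width $b$ has $b\log_bn$ cells, so $\lambda=(\ln b)/b$. Table 1 shows what those cells could achieve. In the other direction, a breakdown point of $25\%$ costs $(1+o(1))\log_x n\approx2.62\ln n$ cells, where $x^3=x^2+1$.

| Width $b$ | 3 | 5 | 11 | 101 |
|---|---|---|---|---|
| Remedian | 0 | 0 | 0 | 0 |
| Optimum with the same cells | 0.259 | 0.284 | 0.348 | 0.467 |

*Table 1: Limiting breakdown points as $k\to\infty$.*

### 3.2 Asymptotic Relative Efficiency

Each added row of a wide remedian lowers both its robustness and its efficiency. The loss of efficiency can be avoided entirely.

**Theorem 3.5.** *Suppose $\liminf s/\ln n>0$. There are $s$-cell estimators $T_n$, each returning one of its inputs, such that:*

1. *$\beta^*(T_n)=\beta^*(n,s)-o(1)$.*
2. *If $X_1,X_2,\ldots$ are i.i.d. from a continuous $F$ with a positive derivative at its median, then $\sqrt n\,\bigl(T_n-\operatorname{median}(X_1,\ldots,X_n)\bigr)\to0$ in probability.*

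*Proof.* See Appendix C. ∎

## 4 Summaries of All Quantiles

An *$\varepsilon$-summary* is an algorithm whose final record identifies, for every $j\in\{1,\ldots,n\}$, a held observation with rank within $\varepsilon n$ of $j$. Let $S(n,\varepsilon)$ be the least number of cells that suffices.

By Lemma 2.2, an $\varepsilon$-summary has no final gap higher than $2\varepsilon n$. Conversely, gaps of height at most $H$ give rank error at most $\lceil H/2\rceil$, provided two extra cells hold the minimum and the maximum.

### 4.1 Fixed Accuracy

**Theorem 4.1.** *Fix $0<\varepsilon<1/2$, and let $\lambda>0$ solve $\lambda=2\varepsilon\ln(2\cosh\lambda)$. Then*
$$S(n,\varepsilon)\sim\frac{\ln n}{\lambda}.$$
*The same asymptotic holds if only the median is requested.*

*Proof.* We have $D(\lambda)=2\varepsilon$. For the upper bound, apply Proposition 3.3 with $\lambda'<\lambda$. For the lower bound, apply Proposition 3.2 with $\lambda'>\lambda$ and $\beta(\lambda')+\gamma<1/2-\varepsilon$. By Lemma 2.2, any held observation then misses the middle rank by more than $\varepsilon n$ on some stream with the same record. Let $\lambda'\to\lambda$. ∎

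As $\varepsilon\to0$ we have $1/\lambda\sim1/(2\varepsilon\ln2)$. So the factor $11$ in the bound of Greenwald and Khanna (2001) can be replaced by $1$ in this iterated limit, and by nothing smaller.

### 4.2 Wide Summaries

Let $\phi=(1+\sqrt5)/2$.

**Theorem 4.2.**

1. *For all integers $n,H\ge1$, an algorithm with $\lfloor n(2+\log_\phi H)/(H+1)\rfloor$ cells keeps every gap at height at most $H$.*
2. *If $\varepsilon\to0$ and $\varepsilon n\to\infty$, then*
$$1-o(1)\le\frac{S(n,\varepsilon)}{(2\varepsilon)^{-1}\log_2(\varepsilon n)}\le\frac1{\log_2\phi}+o(1),$$
*where $1/\log_2\phi<1.441$.*

*Proof.* See Appendix D. ∎

**Example 4.3.** The $3\times101$ remedian simulated by Labo (2024) reads $n=1{,}030{,}301$ values with $303$ cells and has breakdown point $12.9\%$. Part 1 with $H=87{,}000$ uses the same number of cells and has breakdown point above $45.7\%$.

## 5 Conclusions and Discussion

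For deterministic, comparison-based estimators, the ratio $s/\ln n$ determines the attainable robustness. A positive limiting breakdown point is possible exactly when this ratio stays away from zero. The value $1/2$ is possible exactly when it diverges. In both cases full efficiency comes at no further cost.

The algorithm of Proposition 3.3 is designed to establish the limit, and our analysis gives only slow convergence. At realistic sample sizes the algorithm of Theorem 4.2 is the natural choice. Two finer questions remain open: the rate at which $\beta^*(n,s)$ vanishes when $s=o(\log n)$, and whether the ratio in Theorem 4.2 always tends to $1$.

## Appendix A: Proof of Proposition 3.2

Write $\beta=\beta(\lambda)$ and $\mathbf 1=(1,1)$, and compare vectors coordinatewise. Fix $\kappa'\in(\kappa,1/\lambda)$. Lemma A.1 will choose large constants $K$ and $M$. Put $m_j=2M^j$, and let $I$ be the largest index with $m_I\le n/\ln n$. A *$j$-block* is a time interval $(T,T+m_j]$ with $T$ a multiple of $m_j$.

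### A.1 The Adversary

The adversary recurses into gaps, as in Cormode and Veselý (2020). It balances $L$ against $U$ by a form of Blackwell's (1956) approachability argument. It maintains:

- a *window* $W$, an open interval containing no held observation, initially $(0,1)$;
- a number $\sigma$, initially $0$;
- for each $0\le j<I$, a point $\mathbf r_j$ on the arc $\Gamma_j=\{\mathbf r\ge0:|\mathbf r|=Km_{j+1}\}$, initially arbitrary.

Let $\mathbf c(W)$ be the constant value of $(L,U)$ on $W$. At even times $t$ the adversary ensures that
$$\mathbf c(W)\le\mathbf b:=(t/2-\sigma)\mathbf 1+\sum_j\mathbf r_j .\tag{3}$$

At time $t$ it presents a fresh point of $W$. The window becomes the part above that point if $t$ is odd, and the part below it if $t$ is even. Two such steps add at most $\mathbf 1$ to $\mathbf c(W)$, so they preserve (3).

After the drops at time $t$, the adversary considers each $j<I$ with $m_j\mid t$, in increasing order. It looks for a new window and a new $\mathbf r_j\in\Gamma_j$ that satisfy (3) with $\sigma$ increased by $m_j$. The new window must lie inside the window with which the current $(j+1)$-block started. If such a choice exists, the adversary adopts it. We call this a *$j$-jump*.

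A $j$-block $(T,T+m_j]$ *starts* after all jumps at time $T$. It *ends* after the jumps of level below $j$ at time $T+m_j$. By induction on time, all windows and arrivals in between lie in its starting window.

Let $\sigma(B)$ be the increase of $\sigma$ from the start of a block $B$ to its end, and put
$$g(B):=\tfrac12-\sigma(B)/|B|-\beta\le\tfrac12 .$$
Suppose a $(j+1)$-block $B$ has children $B_1,\ldots,B_M$ and contains $\nu$ jumps of level $j$. Then
$$\frac1M\sum_ug(B_u)=g(B)+\frac\nu M.\tag{4}$$
Let $k_u$ be the number of observations from $B_1,\ldots,B_{u-1}$ that are still held at the end of $B_u$.

### A.2 Blocks Without Jumps

**Lemma A.1.** *For suitable $K$ and $M$, the following holds at every level. If $\nu=0$ and all $g(B_u)\ge0$, then $M^{-1}\sum_uk_u\ge\kappa'\ln M+1$.*

*Proof.* Put $m=m_j$, and assume $K\ge1$ and $M\ge25$. Call the start of $B$ moment $0$, and the end of $B_u$ moment $u$. Let $W_u=(x_u,y_u)$ and $\mathbf b_u$ be the window and the bound at moment $u$. As $\nu=0$, these windows are nested. Only $\mathbf r_0,\ldots,\mathbf r_{j-1}$ change, and their norms sum to at most $2Km$. Hence
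$$\mathbf b_t-\mathbf b_u\ge m\bigl(\beta(t-u)-2K\bigr)\mathbf 1\qquad(u\le t).\tag{5}$$

Call $(x_{u-1},x_u]$ the $u$th *lower slot* and $[y_u,y_{u-1})$ the $u$th *upper slot*. From moment $u$ on, any observation held in either slot arrived during $B_u$.

*Step 1: slots cannot empty early.* Suppose lower slots $u+1,\ldots,v$ hold nothing at moment $t\ge v$. Let $W'$ be a short interval just above $x_v$. The up tokens below $W'$ lie at or below $x_u$, and already did so at moment $u$. The down tokens above $W'$ either lay above $W_v$ at moment $v$ or belong to the $m(t-v)$ later arrivals. By (3) and (5),
$$\mathbf c(W')+m\mathbf 1\le\mathbf b_t+m\mathbf d,\qquad \mathbf d:=\bigl(-\beta(t-u)+3K,\ (1-\beta)(t-v)+3K\bigr).$$
If $|\mathbf r_j+m\mathbf d|\le KMm$, some point of $\Gamma_j$ would dominate $\mathbf r_j+m\mathbf d$, and a $j$-jump would have occurred. Writing $\mathbf r_j=KMm\,(p,q)$, we conclude that
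$$2KM\,(p,q)\cdot\mathbf d+|\mathbf d|^2>0.$$
Now $|\mathbf d|^2\le(t-u+5K)^2\le2M(t-u)+50K^2$. Therefore
$$(p\beta-1/K)(t-u)<q(1-\beta)(t-v)+6K.\tag{6}$$

Put $R_0=(1-\beta)/\beta$, and choose $R_1\in(1,R_0)$ with $\psi(R_1)=2\psi(R_0)$. Suppose that $qR_0/p\le R$ for some $R\in[R_1,R_0^2]$. Then $q\le R_0p$, so $p\ge\beta$. Take $K>\beta^{-2}$ and set
$$R'=\frac{R}{1-1/(K\beta^2)},\qquad\rho=\frac1{R'-1}.$$
Dividing (6) by $p\beta$ and rearranging gives
$$t>v+\rho(v-u)-O(1).\tag{7}$$
Here $\rho$ and the $O(1)$ term are bounded in terms of $\beta$ and $K$ alone.

*Step 2: summing lifetimes.* Let $e_i$ be the first moment $\ge i$ at which lower slot $i$ is empty, or $M+1$ if there is none. This slot contributes at least $e_i-i-1$ to $\sum_uk_u$.

Put $w=\lfloor M/\ln M\rfloor$. Cut the slots with index at most $M-\rho w$ into $(1-o(1))M/w$ runs of $w-1$ slots, discarding any remainder. Arrange each run as the internal nodes of a binary tree with $w$ leaves, by placing a slot with largest $e_i$ at the root and recursing on both sides.

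If the subtree of slot $i$ consists of slots $u+1,\ldots,v$, then $w_{\rm left}=i-u$ and $w_{\rm right}=v-i+1$. Inequality (7) holds for $t=e_i$. When $e_i=M+1$, this is because $v+\rho w\le M$. Hence
$$e_i-i-1\ge\rho\,w_{\rm left}+(\rho+1)w_{\rm right}-O(1).$$
By Lemma 2.3, the lower slots contribute at least $(\psi(R')-o(1))M\ln M$ as $M\to\infty$, uniformly in $R$. Given $\eta>0$, choose first $K$ and then $M$ so that this is at least $(\psi(R)-\eta)M\ln M$ for all $R\in[R_1,R_0^2]$.

*Step 3: both sides.* The same bound holds for the upper slots whenever $pR_0/q\le R$. If either $qR_0/p$ or $pR_0/q$ is below $R_1$, use that side alone with $R=R_1$. Otherwise both ratios lie in $[R_1,R_0^2]$ and have product $R_0^2$, so Lemma 2.4 applies to the sum of the two contributions. In either case
$$\sum_uk_u\ge(2\psi(R_0)-2\eta)M\ln M.$$
By (2), $2\psi(R_0)=1/\lambda>\kappa'$. Taking $\eta$ small and $M$ large finishes the proof. ∎

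### A.3 Descending Through the Levels

Put $k=\kappa'\ln M$.

**Lemma A.2.** *There is a constant $\theta>0$ such that every block $B$ of level $1,\ldots,I$ with $g(B)>0$ has a child satisfying $g(B_u)e^{\theta k_u}\ge g(B)e^{\theta k}$.*

*Proof.* Write $g=g(B)$, $g_u=g(B_u)$ and $\xi=e^{\theta k}-1$. Take $\theta$ so small that $M\xi<1$, and suppose the conclusion fails. Then every $g_u<(1+\xi)g$. By (4), $\nu=0$ and every $g_u\ge(1-M\xi)g>0$. Lemma A.1 now gives
$$\frac1M\sum_ug_ue^{\theta k_u}\ge\frac1M\sum_ug_u(1+\theta k_u)\ge g\bigl[1+\theta(1-M\xi)(k+1)\bigr].$$
The bracket equals $1+\theta(k+1)+O(\theta^2)$, which exceeds $e^{\theta k}$ for small $\theta$. This is a contradiction. ∎

*Proof of Proposition 3.2.* Suppose some complete $I$-block has $g\ge\gamma/2$. Apply Lemma A.2 repeatedly, down to a $0$-block. Since $g\le1/2$ there, the chosen values $k_u$ sum to at least
$$kI-\theta^{-1}\ln(1/\gamma)=(\kappa'-o(1))\ln n.$$
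They count disjoint sets of observations, all held at the end of that $0$-block. This is impossible with $\kappa\ln n$ cells.

So every complete $I$-block has $g<\gamma/2$. By (3), the final window satisfies $\mathbf c(W)\le\bigl((\beta+\gamma/2)n+O(m_I)\bigr)\mathbf 1$. Since $m_I=o(n)$, the gap containing $W$ is as required. ∎

## Appendix B: Proof of Proposition 3.3

Put $\delta=D(\lambda)$, $C=\lceil2/\delta\rceil$ and $\rho=\rho(2\lambda)=(1-\delta)/(2\delta)$. Fix a large integer $M$, and now let $m_i=M^i$. Constants in $O(\cdot)$ depend only on $\delta$. Those in $O_M(\cdot)$ may also depend on $M$.

Let $\mathcal T$ be a tree with $M$ leaves that minimizes $\operatorname{cost}_\rho$. It has $w_{\rm right}\le w_{\rm left}$ at each node, since otherwise swapping the subtrees would lower the cost.

### B.1 The Algorithm

The algorithm runs on a clock. At each tick $t=1,2,\ldots$ at most one observation arrives, and we say it is *born* at $t$. The points $\pm\infty$ are born at $0$. Until §B.4, the pattern of idle ticks is arbitrary and the number of cells is unlimited.

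An *$i$-unit* is a time interval $(T-m_i,T]$ with $T$ a positive multiple of $m_i$. An *$i$-epoch* is an $(i+1)$-unit. We identify the $M$ units of each epoch with the leaves of $\mathcal T$, so that every node of $\mathcal T$ becomes a time interval. A *$T$-gap* is an interval between consecutive members of the set of held observations born by $T$.

To *clear* $(x,y)$ is to drop every held observation in it. At tick $t$ this is *permitted at level $i$* if $x$ and $y$ are held, some held observation lies between them, and
$$h(x,y)\le\delta t-m_i .$$

> **Algorithm 1 (tick $t$).**
>
> 1. *Admit.* If an observation arrives in the gap $(x,y)$ and raises $h(x,y)$ above $\delta t$, hold it and call it *admitted*. Otherwise drop it.
> 2. *Sweep.* For each $i$, in increasing order, such that $T=t-Cm_i$ ends an $i$-unit, do the following. While some held $v$ born in that unit has adjacent $T$-gaps $(x,v)$ and $(v,y)$ with $(x,y)$ permitted at level $i$, clear $(x,y)$. Then let $\mathcal G_i(T)$ list the $T$-gaps containing an observation admitted in the last $m_i$ ticks, whether or not it is still held.
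> 3. *Prune.* Consider each $i$, each $i$-epoch $(S,S']$, and each of its nodes $(T_1,T_3]$, leaves included, with $T_3+Cm_i\le t<S'+Cm_{i+1}$. Let $x<y$ be lower endpoints of members of $\mathcal G_i(T_1)$ and $\mathcal G_i(T_3)$ respectively, or upper endpoints of members of $\mathcal G_i(T_3)$ and $\mathcal G_i(T_1)$ respectively. Clear $(x,y)$ if this is permitted at level $i$ and all held observations in it were born after $T_1$. (Take $\mathcal G_i(0)=\emptyset$.)

Sweeps play the role of the bands of Greenwald and Khanna (2001) and give a crude bound at all times. Prunes give the sharp constant.

By Fact 2.1, every gap at tick $t$ has height at most $\delta t$. Also $\Delta(v)\le\delta T$ for each held observation $v$ born by $T$.

The *span* $(T_1,T_3]$ of a clearing is the unit or node that triggered it. A clearing drops only observations born after $T_1$, and its endpoints are born by $T_3$. It *straddles* $T$ if $T_1<T<T_3$.

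**Fact B.1.** *Let $T$ be a multiple of $m_i$.*

1. *From tick $T+Cm_i$ on, no clearing of level below $i$ drops an observation born by $T$.*
2. *No clearing straddles $T$ before Step 3 of tick $T+(C+1)m_i$.*
3. *A clearing that drops an observation born by $T$, without straddling $T$, has both endpoints born by $T$.*
4. *Until $T$ is first straddled, all tokens on observations born after $T$ come from observations born after $T$. During the same period, every $T$-gap has been a gap at some moment since the end of tick $T$.*

*Proof.* Parts 1 and 2 follow from the timing in Steps 2 and 3, because spans of level below $i$ lie within $i$-units. In part 3 we have $T_1<T$, hence $T_3\le T$. For part 4, a clearing as in part 3 sends all its tokens to observations born by $T$. The new $T$-gap it creates is the cleared interval, which is a gap. ∎

**Lemma B.2.** *After a unit is swept, at most $2(C+1)$ observations born in it are held.*

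*Proof.* Let the unit be $(T-m,T]$. A survivor $v$ with adjacent $T$-gaps $(x,v)$ and $(v,y)$ has
$$h(x,y)>\delta(T+Cm)-m\ge\delta T+m.$$
By Fact 2.1, the up tokens in $(x,v]$ and the down tokens in $[v,y)$ together number more than $m$. Different survivors have disjoint sets of tokens. By Fact B.1 applied to $T-m$, these tokens all come from the at most $(C+1)m$ observations born after $T-m$. ∎

An observation is in *stage $i$* from the sweep of its $i$-unit until the sweep of its $(i+1)$-unit. The *cost* of an $i$-epoch is the total number of ticks that observations born in it spend held in stage $i$. By Lemma B.2, the cost is always $O_M(m_{i+1})$.

### B.2 Most Epochs Are Quiet

Run the algorithm for $N=M^I$ ticks. The *parent* of an arrival in the gap $(x,y)$ is the most recently admitted earlier observation in $[x,y]$, held or not. If there is none, the parent is a root born at $0$. The arrival's *age* is the time since its parent's birth.

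No held observation separates an arrival from its parent. Consequently:

$(*)$ An arrival and any of its ancestors lie on the same side of every observation that was born before that ancestor and is still held at the arrival.

The root and the admitted observations form a tree, in which the length of an edge is the age of the child. At each vertex, continue the incoming path through the child with the latest-born descendant, counting the child itself. This partitions the edges into paths ending at leaves, which we call *branches*.

For an $i$-epoch $(S,S']$ put $m=m_i$, $t^*=S'+CMm$ and $J=[S-m,t^*]$. Call the epoch *quiet* if $J\subset[1,N]$ and the following hold:

- (Q1) No edge or branch of length at least $m$ has an end born in $J$.
- (Q2) At most $m$ arrivals in $J$ have age in $[m,|J|]$.

**Lemma B.3.** *$\sum_{i<I}m_{i+1}\cdot\#\{\text{non-quiet }i\text{-epochs}\}=O_M(N)$.*

*Proof.* We first bound the total length of the tree. Let $v$ be admitted at tick $t$ into a gap $G$ created at tick $t_0$. (An arrival dropped in Step 1 does not create a new gap.) Let $n_G$ count the arrivals in $G$ during its existence, including $v$.

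If $G$ is the initial gap or was created by an admission, then $v$ has age $t-t_0<n_G/\delta$. If $G$ was created by a clearing of level $j$, then $n_G>\delta(t-t_0)+m_j$. In that case $G$ also contains an admitted observation born after $t_0-(C+1)m_{j+1}$. Either way the age of $v$ is at most $(C+1)Mn_G$. Since $\sum_Gn_G\le N$, the total length is $O_M(N)$.

At each level, a tick lies in $O(1)$ of the intervals $J$. So an edge or branch of length $\ell$ violates (Q1) for $O(1)$ epochs at each level with $m_i\le\ell$, and contributes $O_M(\ell)$ to the sum. Each arrival is counted in (Q2) at $O(1)$ levels, and a violation needs more than $m_i$ arrivals. Violations of (Q2) therefore contribute $O_M(N)$. Finally, $J\not\subset[1,N]$ for $O(1)$ epochs per level, which contribute $O(N)$. ∎

### B.3 The Cost of a Quiet Epoch

**Lemma B.4.** *A quiet $i$-epoch costs at most $m_{i+1}\bigl(\lambda^{-1}\ln M+O(1)\bigr)$.*

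*Proof.* Observations from this epoch leave stage $i$ at tick $t^*$, so we consider only earlier ticks. Call the multiples of $m$ in $[S,S']$ *checkpoints*. Before $t^*$, only the level-$i$ prunes of this epoch can straddle a checkpoint.

*Step 1: spines.* A *spine* is a branch of length at least $m$ with a vertex born in $J$. By (Q1), it begins before $J$, ends after $J$, and has a vertex in every $m$ consecutive ticks of $J$. Vertices of different spines born in $J$ therefore have no common ancestor born in $J$.

Every observation $v$ admitted at a tick $t\in[S,t^*]$ has an ancestor on a spine, possibly $v$ itself, born after $t-m$. To see this, follow parents from $v$ to the first edge that reaches back to $t-m$ or earlier. The branch containing that edge lasts until $t$ or later, so it is a spine.

The *tip* of a spine is its latest vertex so far. We claim that from tick $S$ on, no interval cleared at level $\ge i$ contains a tip. If one did, the tip would lie inside a gap that drops its next $m$ arrivals. By Fact B.1(1), only another clearing of level $\ge i$ could enlarge this gap, and the enlarged gap would have the same property. But the spine's next vertex must be admitted into that gap within $m$ ticks.

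*Step 2: nested intervals.* Let $T$ be a checkpoint and $P$ a spine. By $(*)$, the vertices of $P$ born in $(T,T+Cm]$ lie in a single member
$$G_P(T)=(x_P(T),y_P(T))$$
of $\mathcal G_i(T)$. By Step 1 and $(*)$, every member arises in this way.

Suppose the tip of $P$ lies in $G_P(T)$ and a clearing drops an endpoint of $G_P(T)$. Then that clearing straddles $T$. Otherwise, by Fact B.1(1) and (3), it would have level $\ge i$ and would contain $G_P(T)$, contrary to Step 1. By $(*)$, the tip does lie in $G_P(T)$ while both endpoints are held. So both endpoints survive until $T$ is first straddled.

By Fact B.1(2), they are still held when $\mathcal G_i(T+m)$ is listed. Hence $G_P(T+m)\subset G_P(T)$ for $T<S'$. The checkpoint $S'$ is not straddled before $t^*$. It follows that all vertices of $P$ born in $(T,t^*)$ lie in $G_P(T)$.

Different spines have different, hence disjoint, intervals $G_P(T)$. Indeed, by Fact B.1(4), $G_P(T)$ was a gap at some moment between $T$ and $T+Cm$. While its endpoints are held, everything admitted into it after that moment descends from the first such admission. Two spines sharing the interval would both have vertices in it born in $(T+Cm,T+(C+1)m]$. These would have a common ancestor born in $J$.

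*Step 3: side intervals.* For a node $(T_1,T_3]$ and a spine $P$, the two *side intervals* are
$$(x_P(T_1),x_P(T_3))\quad\text{and}\quad(y_P(T_3),y_P(T_1)).$$
The prunes of this epoch clear only side intervals, because an interval joining endpoints from different spines would contain a tip.

By Step 2, an endpoint of a side interval can be dropped only by a prune that straddles $T_1$ or $T_3$. Such a prune belongs to a larger node, and by disjointness to the same spine and side. It therefore clears the whole side interval, and it occurs no earlier than Step 3 of tick $t_3:=T_3+Cm$.

In particular, all four endpoints are held when $\mathcal G_i(T_3)$ is listed. At that moment put
$$\alpha=L(x_P(T_3))-L(x_P(T_1))\ge0,\qquad\alpha'=U(y_P(T_3))-U(y_P(T_1))\ge0 .$$
Then $\alpha+\alpha'=h(G_P(T_1))-h(G_P(T_3))$.

Let $\mu_P$ count the arrivals in $G_P(T_1)$ during $(T_1,T_3]$, so that $\sum_P\mu_P\le T_3-T_1$. Since $G_P(T_1)$ was a gap at some moment between $T_1$ and $T_1+Cm$, its height is now at most $\delta T_1+\mu_P+2Cm$. Since an observation was admitted into $G_P(T_3)$ after $T_3$, that interval has height at least $\delta T_3$. Hence
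$$\alpha+\alpha'\le\mu_P-\delta(T_3-T_1)+2Cm.\tag{8}$$
Applied to the root of $\mathcal T$ with $M$ large, (8) shows that there are at most $2/\delta$ spines.

*Step 4: deadlines.* Consider an arrival after $t_3$ in a side interval whose endpoints are still held. If its age were below $m$, it would have a spine ancestor born after $T_3$. By $(*)$ that ancestor would lie in the side interval, contrary to Step 2. On the other hand, its gap has an endpoint inside $G_P(T_1)$, and that endpoint was born after $T_1$. So its age is at most $|J|$. By (Q2) there are at most $m$ such arrivals.

By Fact 2.1, a nonempty lower side interval thus has height at most $\delta T_3+\alpha+m$ as long as its endpoints are held. Define its *deadline* to be
$$d=T_3+Cm+\lceil\alpha/\delta\rceil .$$
As $\delta C\ge2$, the height is at most $\delta d-m$. So if $d<t^*$, every observation in the interval born by $t_3$ is gone by the end of tick $d$. It is removed either by this node's prune or by a larger one. Define $d'$ from $\alpha'$ in the same way for the upper side.

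*Step 5: accounting.* By Lemma B.2, the survivors of the first unit cost $O(Mm)$. Let $v$ be a survivor of a later unit $(T-m,T]$. By Step 1 and $(*)$, $v\in G_P(T-2m)\setminus G_P(T)$ for some spine $P$.

If $v$ lies in a side interval of one of these two leaves, then (8) and Step 4 show that it costs $O(m)$. Such survivors cost $O(Mm)$ in all.

Otherwise $v$ is an endpoint, say a lower one. Let $t$ be a tick at whose end $v$ is held in stage $i$. The checkpoints $T'\le t$ with $x_P(T')=v$ are consecutive and exclude $S$. The pairs $(v,t)$ for which they include $S'$ number $O(Mm)$, since there are $O(1)$ spines. For any other pair, let $T_2$ be the checkpoint among them that splits the highest node, and call that node $(T_1,T_3]$. Then $x_P(T_1)<v$, and either $T_3>t$ or $v<x_P(T_3)$. In both cases $T_2\le t<d$. Charge the pair to this node, spine and side, which together determine $v$.

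By (8), the total charge to a node is at most
$$\sum_P(d+d'-2T_2)\le\frac{T_3-T_1}{\delta}+\sum_P\bigl[(T_3-T_2)-(T_2-T_1)\bigr]+O(m).$$
The bracket equals $m(w_{\rm right}-w_{\rm left})\le0$. If there is no spine there is no charge. Otherwise, keeping one bracket bounds the charge by
$$2m\bigl[\rho\,w_{\rm left}+(\rho+1)w_{\rm right}\bigr]+O(m).$$
Sum over the nodes and apply Lemma 2.3 with $z=2\lambda$. ∎

### B.4 From Average Memory to Maximum Memory

Let $Z_i(t)$ be the number of stage-$i$ observations held at the end of tick $t$. The total number held is at most $C+\sum_{i<I}Z_i(t)$. By Lemma B.2, $Z_i=O_M(1)$, and $Z_i$ has total variation $O(N/m_i)$. Let $\mu=\lambda^{-1}\ln M+O(1)$ be the factor in Lemma B.4, and take $M$ so large that $\mu+1<\kappa\ln M$.

Let $t$ be uniform on $\{1,\ldots,N\}$, and let $\mathbb E_j$ denote averaging over the $j$-unit containing $t$. With $q=\lceil\sqrt I\rceil$ and $q\le i\le I-q$, write
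$$Z_i=(Z_i-\mathbb E_{i-q}Z_i)+(\mathbb E_{i-q}Z_i-\mathbb E_{i+q}Z_i)+\mathbb E_{i+q}Z_i .$$

- The first term has mean absolute value $O(M^{-q})$, by the bound on total variation.
- The second terms are bounded, and are orthogonal when their indices differ by at least $2q$. Their sum has $L^2$ norm $O_M(\sqrt{qI})$.
- The third term is at most $\mu+O_M(M^{-q}+f_i)$. Here $f_i$ is the fraction of non-quiet $i$-epochs in the $(i+q)$-unit containing $t$, and $M^{-q}$ accounts for the $O(1)$ epochs just before that unit. Lemma B.3 gives $\sum_i\mathbb Ef_i=O_M(1)$.

The remaining levels contribute $O_M(q)$. Hence
$$\mathbb E\Bigl(\sum_iZ_i-\mu I\Bigr)_+=O_M(I^{3/4}).$$
By Markov's inequality, only $o(N)$ ticks end with more than $(\mu+1)I$ observations held. This bound is uniform over all streams and all patterns of idle ticks.

Now let $N$ be the least power of $M$ that is at least $2n$. After each arrival, insert idle ticks until at most $(\mu+1)I$ observations are held. For large $n$ this number is below $\kappa\ln n$. Only $o(n)$ of the first $N$ ticks are inserted in this way. So the run finishes by tick $n+o(n)$, when every gap has height at most $(\delta+o(1))n$. ∎

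## Appendix C: Proof of Theorem 3.5

Put $K=\lceil\sqrt{\ln n}\rceil$. By the proof of Theorem 3.1, $s-K-2$ cells suffice to return, on every stream, an observation with at least $(\beta^*(n,s)-o(1))n$ observations weakly on each side. Alongside this algorithm we run a bracketing search in $K+2$ cells, in the manner of Guha and McGregor (2009). The search uses only comparisons, so we may analyze it with $F$ uniform on $(0,1)$.

Set $e_J=\sqrt{K/n}$ and $e_{j+1}=8K^{-3/4}e_j$, where $J=O(\ln n)$ is least such that $e_0\ge1/8$. Round $j$ begins with a bracket between two held observations, initially $(-\infty,\infty)$. Call the bracket *good* if it contains $(\frac12-e_j,\frac12+e_j)$ and has probability at most $8e_j$. Rounds $j=0,\ldots,J-1$ have two steps.

1. Among the next $\lceil K/(8e_j)\rceil$ arrivals, hold the first $K$ that fall in the bracket, or all of them if there are fewer. Call these the candidates.
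2. Use the next $\lceil K^{1/4}/e_{j+1}^2\rceil$ arrivals to compute an empirical distribution function $\hat F$ at the candidates. Move the lower endpoint to the largest candidate with $\hat F\le\frac12-2e_{j+1}$, if there is one. Treat the upper endpoint symmetrically, and drop everything else.

A fixed subinterval of a good bracket with probability $e_{j+1}/2$ misses all candidates with probability at most $2\exp(-K^{1/4}/2)$. Combine a union bound with Hoeffding's inequality. Except with probability $O(K\exp(-K^{1/4}/2))=o(1/\ln n)$, the candidates cut the bracket into pieces of probability at most $e_{j+1}$, and $|\hat F-F|\le e_{j+1}$ at each candidate. The next bracket is then good. So with probability tending to one, all brackets are good.

In round $J$ perform only the first step. By then $O(nK^{-3/4})$ arrivals have been used, and $n'=n-o(n)$ remain. Let $Y$ be the least candidate or bracket endpoint with at least half of these $n'$ arrivals below it.

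With probability tending to one, the lower median $\tilde M$ of the last $n'$ arrivals lies in the bracket, and
$$|Y-\tilde M|\le e_{J+1}=o(n^{-1/2}).$$
By Bahadur (1966), the median of $\nu$ uniform observations equals $\frac12+\nu^{-1}\sum_i(\frac12-\mathbf 1_{\{X_i\le1/2\}})+o_p(\nu^{-1/2})$. Applying this with $\nu=n'$ and $\nu=n$ shows that $Y$ differs from the full sample median by $o_p(n^{-1/2})$. Differentiability of $F^{-1}$ at $1/2$ transfers the conclusion to general $F$.

Return $Y$ if at least $n'/2-n^{2/3}$ of the last $n'$ arrivals lie on each side of it. Otherwise return the answer of the first algorithm. For i.i.d. data $Y$ is returned with probability tending to one, which proves part 2. On every stream the output has at least $(\beta^*(n,s)-o(1))n$ observations weakly on each side, which proves part 1. ∎

## Appendix D: Proof of Theorem 4.2

*Part 1.* Let $s$ be the stated number of cells. Keep an integer $c$, initially $0$, and a binary search tree on the held observations. Each subtree fills an interval between two held observations. Let $h_v$ be the height of the interval for the subtree rooted at $v$, and put
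$$w_v=h_v-c,\qquad V=\sum_v\bigl(\min\{h_v,H+1\}-c\bigr)_+ .$$
Insert each arrival as a leaf. Then repeat the following until nothing applies:

- perform any single or double rotation that lowers $V$;
- drop any subtree with $w_v\le0$;
- if neither is possible and more than $s$ observations are held, raise $c$ by one.

All gaps have height at most $c$, so $\Delta(v)<c$ for each held $v$. It remains to show that $c$ never exceeds $H$.

Between arrivals, every $w_v\ge1$. Suppose $v$ has $h_v\le H$, a child $u$, and a grandchild $z$ below $u$. We claim that $w_v\ge w_u+w_z$. (Hirschberg et al. (1986) prove Fibonacci bounds of this kind for optimal search trees.)

If the two edges point the same way, a single rotation replaces the weight $w_u$ by $w_v-w_z-(c-\Delta(u))$, by Fact 2.1. As $V$ does not fall, the claim follows. If they point opposite ways, a double rotation replaces $w_u$ and $w_z$ by two weights that are each below $w_v$ and sum to $w_v-(c-\Delta(z))$. Their positive parts sum to at most $w_v$, and the claim follows again.

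Weights strictly increase toward the root. So a root-to-leaf path contains at most $1+\log_\phi H$ nodes with $h_v\le H$. An arrival therefore raises $V$ by at most $2+\log_\phi H$, counting the new leaf. While $c\le H$, each increase of $c$ lowers $V$ by at least $s+1$. Reaching $c=H+1$ would thus require $(s+1)(H+1)\le n(2+\log_\phi H)$, contrary to the choice of $s$.

*Part 2.* The upper bound is part 1 with $H=2\lfloor\varepsilon n\rfloor$. For the lower bound, fix small $\lambda,\eta>0$ and put
$$n_0=\Bigl\lfloor\frac{2\varepsilon n}{(1-\eta)D(\lambda)}\Bigr\rfloor+1,\qquad k=\Bigl\lfloor\frac n{n_0}\Bigr\rfloor,\qquad s_0=\Bigl\lfloor\frac{(1-\eta)\ln n_0}{\lambda}\Bigr\rfloor .$$
Against $s_0$ cells and with $n_0$ arrivals, the adversary of Proposition 3.2 forces a gap of height at least $(1-\eta)D(\lambda)n_0>2\varepsilon n$.

Run $k$ copies of this adversary in disjoint intervals against an algorithm with at most $ks_0$ cells. At each step, select a copy with at most $s_0$ of its observations held. Treat all drops of its observations since its last move as the reply to that move, and let it move again. Stop when the selected copy has already presented $n_0$ observations. This happens after at most $kn_0\le n$ arrivals.

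The selected copy now has a gap of height above $2\varepsilon n$ in its own game. At its final window, each observation from another copy contributes at most one to $L+U$. So the gap containing that window in the full stream is at least as high. Further arrivals and drops never reduce the greatest gap height, so we may pad the stream to length $n$. The algorithm is therefore not an $\varepsilon$-summary, and
$$S(n,\varepsilon)>ks_0\sim(1-\eta)^2\,\frac{D(\lambda)}{\lambda}\cdot\frac{\ln(\varepsilon n)}{2\varepsilon}.$$
Let $\eta,\lambda\to0$, noting that $D(\lambda)/\lambda\to1/\ln2$. ∎

## References

Assadi, S., Joshi, N., Prabhu, M., and Shah, V. (2023). Generalizing Greenwald-Khanna streaming quantile summaries for weighted inputs. arXiv:2303.06288.

Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* 37.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.

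Chao, M. T., and Lin, G. D. (1993). The asymptotic distributions of the remedians. *J. Statist. Plann. Inference* 37.

Chen, H., and Chen, Z. (2005). Asymptotic properties of the remedian. *J. Nonparametr. Stat.* 17.

Cormode, G., and Veselý, P. (2020). A tight lower bound for comparison-based quantile summaries. *PODS*. arXiv:1905.03838.

Domes, T., and Veselý, P. (2026). Almost optimal relative error streaming quantiles with full mergeability. arXiv:2610.18347.

Donoho, D. L., and Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*.

Greenwald, M., and Khanna, S. (2001). Space-efficient online computation of quantile summaries. *SIGMOD*.

Gribelyuk, E., Sawettamalya, P., Wu, H., and Yu, H. (2024). Simple & optimal quantile sketch: combining Greenwald-Khanna with Khanna-Greenwald. *PODS*.

Guha, S., and McGregor, A. (2009). Stream order and order statistics: quantile estimation in random-order streams. *SIAM J. Comput.* 38.

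Gupta, M., Singhal, M., and Wu, H. (2024). Optimal quantile estimation: beyond the comparison model. arXiv:2404.03847.

Hirschberg, D. S., Larmore, L. L., and Molodowitch, M. (1986). Subtree weight ratios for optimal binary search trees. Technical report, University of California, Irvine.

Hung, R. Y. S., and Ting, H. F. (2010). An $\Omega(\frac1\varepsilon\log\frac1\varepsilon)$ space lower bound for finding $\varepsilon$-approximate quantiles in a data stream. *Frontiers in Algorithmics*.

Karnin, Z., Lang, K., and Liberty, E. (2016). Optimal quantile approximation in streams. *FOCS*. arXiv:1603.05346.

Labo, P. T. (2024). The asymptotics of wide remedians. arXiv:2409.09528.

McGregor, A., and Valiant, P. (2012). The shifting sands algorithm. *SODA*.

Rousseeuw, P. J., and Bassett, G. W. (1990). The remedian: a robust averaging method for large data sets. *J. Amer. Statist. Assoc.* 85.

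Varn, B. (1971). Optimal variable length codes (arbitrary symbol cost and equal code word probability). *Information and Control* 19.
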